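# The Cone Effect Forces Dimension Collapse in Multimodal Contrastive Learning: From Exact Minimizers to the Modality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Image and text embeddings learned by multimodal contrastive learning (MCL) lie in two cones whose centers are far apart. Yi, Douady and Chen attribute this modality gap to dimension collapse, which they assume, and leave the cause of the collapse open. We minimize the full large-sample MCL loss exactly, over all joint distributions of the two embeddings, and find that the cones cause the collapse. Fix the two means. Once the embedding dimension exceeds an explicit threshold, the unique minimizer has zero variance along both means and is paired and uniform on their orthogonal complement. For nonparallel means, the modalities therefore fall into two distinct hyperplanes. The optimal loss does not depend on the angle between the cones, so every gap angle outside two short intervals is a local minimum. We also show that collapse without cones produces no gap, whereas collapse with cones sets the gap equal to the angle between the hyperplanes or its supplement.

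## 1 Introduction

Vision–language models such as CLIP (Radford et al., 2021) are trained to give an image and its caption similar embeddings. After training, each modality gathers around its own center, which is called the *cone effect*. The two centers stay far apart, which is called the *modality gap* (Liang et al., 2022).

Yi et al. (2025) study these phenomena through the *convergent optimal representation* (COR), the minimizer of the loss for infinitely many pairs. They consider free embeddings, embeddings confined to cones, and embeddings also confined to two hyperplanes, and conclude that the gap originates in dimension collapse. Their constrained results assume von Mises–Fisher (vMF) marginals and optimize the loss of one pair at a time. The hyperplanes are an assumption, and explaining the collapse is posed as a major open problem.

We determine the COR for the full loss, with no parametric family. Our main result (Theorem 2) is that **the cone effect forces exact dimension collapse**. The two hyperplanes, the orthogonality of the centers to their intersection, and the agreement of paired samples inside that intersection all follow from prescribing the two means. Moreover, **the optimal loss is exactly flat in the gap angle** over a range that fills $(0,\pi)$ as the dimension grows. The constants are explicit and cover parameters of the size used in CLIP.

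Our contributions are as follows.

- We prove that the unconstrained COR is aligned and uniform in every dimension and at every temperature, allowing competitors whose marginals differ.
- We find the unique COR with prescribed means, with a stability estimate and a dimension threshold whose dependence on the gap angle has the right order.
- Under the cone constraint, we classify the global minimizers and exhibit a continuum of local minimizers with a gap.
- We solve the subspace-constrained problem, with and without cones.

Related work and limitations are discussed in Appendix A.

## 2 Preliminary

A *configuration* is a probability law $\pi$ of a pair $(x,y)\in\mathbb S^{h-1}\times\mathbb S^{h-1}$, where $h\ge2$. We write $(x',y')$ for an independent copy, $\mathbb E'$ for expectation over that copy, and $\beta=1/\tau$ for the inverse temperature.

**Definition 1 (MCL Loss).** The loss is $\mathcal L=\mathcal L_{\mathcal X\to\mathcal Y}+\mathcal L_{\mathcal Y\to\mathcal X}$, where
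$$
\mathcal L_{\mathcal X\to\mathcal Y}(\pi)=-\beta\,\mathbb E[x\cdot y]+\mathbb E\log\mathbb E' e^{\beta x\cdot y'},\tag{1}
$$
and $\mathcal L_{\mathcal Y\to\mathcal X}$ exchanges the modalities.

For the empirical law of $N$ pairs, $\mathcal L$ is exactly the usual full-batch loss minus $2\log N$. Our lower bounds therefore hold for every dataset and every pair of encoders satisfying the stated constraints. Minimizing over all configurations corresponds to unrestricted encoders and data in which both modalities determine a common atomless variable.

**Definition 2 (Modality Gap).** Let $\mu_x=\mathbb Ex$ and $\mu_y=\mathbb Ey$. The gap is measured by $\Delta_\mu=\|\mu_x-\mu_y\|$ or, for nonzero means, by their angle $\Delta_\theta$.

**Definition 3 (Constraints).** The *cone constraint* fixes $\|\mu_x\|=a_x$ and $\|\mu_y\|=a_y$ in $(0,1)$. The *subspace constraint* requires $x\in\mathbb A$ and $y\in\mathbb B$, where neither linear subspace contains the other and $\mathbb C=\mathbb A\cap\mathbb B\ne\{0\}$. We denote by $\phi\in(0,\pi/2]$ the smallest angle between $\mathbb A\cap\mathbb C^\perp$ and $\mathbb B\cap\mathbb C^\perp$.

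For a vMF distribution, fixing the norm of the mean is the same as fixing the concentration. For two hyperplanes, $\phi$ is the angle between them. Throughout, we set
$$
r_x=\sqrt{1-\|\mu_x\|^2},\qquad r_y=\sqrt{1-\|\mu_y\|^2},\qquad b=\beta r_xr_y,\qquad b_*=\max\{\beta,10\}\,r_xr_y .
$$

## 3 Convergent Representations and the Modality Gap

### 3.1 Collapsed Configurations

**Definition 4 (Collapsed Configuration).** A configuration is *collapsed with shared space* $\mathbb C$ if $\mu_x,\mu_y\perp\mathbb C$ and
$$
x=\mu_x+r_xu,\qquad y=\mu_y+r_yu,\tag{2}
$$
where $u$ is uniform on the unit sphere of $\mathbb C$.

For $u$ uniform on $\mathbb S^{k-1}$, define
$$
\Psi_k(t)=\log\mathbb Ee^{tu_1},\qquad \ell_k(t)=\Psi_k(t)-t.\tag{3}
$$
In (2) we have $x\cdot y'=\mu_x\cdot\mu_y+r_xr_y\,u\cdot u'$. Hence a collapsed configuration with $\dim\mathbb C=k$ has loss $2\ell_k(b)$.

### 3.2 Convergence Without Constraints

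**Theorem 1.** For every $h\ge2$ and $\tau>0$, every configuration satisfies $\mathcal L_{\mathcal X\to\mathcal Y}\ge\ell_h(\beta)$ and $\mathcal L\ge2\ell_h(\beta)$. Either equality holds if and only if:

- (A1) $x=y$ almost surely;
- (A2) $x$ is uniform on $\mathbb S^{h-1}$.

The proof is in Appendix B.1. The bound on $\mathcal L$ is stated by Yi et al. (2025, Theorem 1). Their argument minimizes the first term of (1), and then minimizes the second among aligned configurations only. The second term can be lower for separated modalities: it equals $-\beta$ when $x=-y$ is constant. Theorem 1 shows that such a gain never pays for the lost alignment.

> **Convergence 1:** With no constraint, the COR is aligned and uniform at every temperature.

### 3.3 Convergence With Prescribed Means

Fix means with norms in $(0,1)$, let $\mathbb W=\operatorname{span}\{\mu_x,\mu_y\}$, and define
$$
R^2=\frac{r_x^{-2}+r_y^{-2}}2,\quad M=\frac12\Big(\frac{\mu_x}{r_x}+\frac{\mu_y}{r_y}\Big),\quad G=\frac12\Big(\frac{\mu_x}{r_x}-\frac{\mu_y}{r_y}\Big),\quad \Sigma=\frac{MM^\top+2GG^\top}{R^2}.\tag{4}
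$$
Let $\lambda$ be the smallest nonzero eigenvalue of $\Sigma$. If both means have norm $a$ and $0<\Delta_\theta<\pi$, then
$$
\lambda=a^2\min\{\cos^2(\Delta_\theta/2),\ 2\sin^2(\Delta_\theta/2)\}.
$$
Write $\hat x=(x-\mu_x)/r_x$ and $\hat y=(y-\mu_y)/r_y$, and let $P_{\mathbb W}$ be the orthogonal projection onto $\mathbb W$.

**Theorem 2.** Let $k=\dim\mathbb W^\perp$ and suppose that
$$
k\ge\max\{5\beta,\ 10b,\ 4b_*/\lambda\}.\tag{5}
$$
Then every configuration with means $\mu_x,\mu_y$ satisfies
$$
\mathcal L\ \ge\ 2\ell_k(b)+\frac b{12}\,\mathbb E\|\hat x-\hat y\|^2+\frac{b^2}{7k}\,\mathbb E\big[\|P_{\mathbb W}\hat x\|^2+\|P_{\mathbb W}\hat y\|^2\big],\tag{6}
$$
and $\mathcal L=2\ell_k(b)$ if and only if:

- (A3) the configuration is collapsed with shared space $\mathbb W^\perp$.

Conversely, if $10b\le k\le b/\big(2\lambda R^2(1+2b)\big)$, no collapsed configuration is a minimizer for these means.

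The proof is in Appendix B.2. At fixed temperature and cone sizes, the two parts show that the dimension needed for collapse has exact order $1/\lambda$ as $\lambda\to0$.

For nonparallel means, the optimal embeddings span the distinct hyperplanes
$$
\mathbb A=\mathbb W^\perp\oplus\mathbb R\mu_x,\qquad \mathbb B=\mathbb W^\perp\oplus\mathbb R\mu_y,
$$
and both centers are orthogonal to $\mathbb A\cap\mathbb B$. This is the geometry of Yi et al., obtained with no subspace assumption.

For a concrete case, take $h=768$, $\tau=0.01$ and $a^2=1/2$. Then (5) holds for every gap between $62^\circ$ and $87^\circ$. Yi et al. measure gaps of about $71^\circ$ to $78^\circ$ in CLIP.

> **Convergence 2:** In high dimension, two nonparallel cones collapse exactly into two distinct hyperplanes.

### 3.4 Convergence Under the Cone Constraint

We now fix only $a_x,a_y$ and let the centers move. On $(0,\pi)$, the eigenvalue $\lambda$ is a continuous function of the gap angle. Let $\Theta$ be the open set of angles for which (5) holds strictly with $k=h-2$.

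**Corollary 1.** For every $\theta\in\Theta$, the least loss among configurations with gap $\theta$ is the same number $2\ell_{h-2}(b)$. Each configuration attaining it is a local minimizer under the cone constraint, in the weak topology.

*Proof.* The first claim is Theorem 2. Means are weakly continuous, so all nearby configurations also have their gap in $\Theta$. ∎

If $a_x=a_y=a$ and $h-2>\max\{5\beta,10b\}$, then $\Theta$ omits only two intervals of length $O\big(\sqrt{b_*/(a^2h)}\big)$, at $0$ and at $\pi$. The global minimizers sit at these two endpoints.

**Theorem 3.** Let $a=\min\{a_x,a_y\}$ and $h-1\ge\max\{7\beta,\,16b_*/a^2\}$. Under the cone constraint, $\mathcal L\ge2\ell_{h-1}(b)$, with equality if and only if:

- (A4) $\Delta_\theta\in\{0,\pi\}$;
- (A5) the configuration is collapsed with shared space $\mu_x^\perp$.

The proof is in Appendix B.3. Closing the gap thus gains one shared dimension, and opening it to $180^\circ$ gains exactly as much. By Lemma 1 the gain is at most $2b^2/(h(h-2))$.

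> **Convergence 3:** Under the cone constraint, every gap angle in $\Theta$ is locally optimal. In high dimension, the global optimum is a tie between the smallest and the largest angle.

### 3.5 Convergence Under the Subspace Constraint

In this subsection, $\mathbb C=\mathbb A\cap\mathbb B$ and $k=\dim\mathbb C$. We first impose collapse alone.

**Theorem 4.** Suppose that $k\sin^2(\phi/2)>\beta$. Under the subspace constraint, $\mathcal L\ge2\ell_k(\beta)$, with equality if and only if:

- (A6) $x=y$ is uniform on the unit sphere of $\mathbb C$.

For two hyperplanes at an arbitrary angle, assuming only $h>\max\{\beta,2\}$, every minimizer satisfies
$$
\Delta_\mu^2\le\mathbb E\|x-y\|^2\le\frac{4\beta}{(h-2)(h-\beta)}.
$$

Adding cones changes the answer.

**Theorem 5.** Suppose that $k\ge\max\{7\beta,\ 12b_*,\ 8b_*\cot^2(\phi/2)\}$. Under both constraints, $\mathcal L\ge2\ell_k(b)$, with equality if and only if:

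- (A7) the configuration is collapsed with shared space $\mathbb C$.

Every minimizer therefore has $\phi\le\Delta_\theta\le\pi-\phi$. For hyperplanes, $\Delta_\theta\in\{\phi,\pi-\phi\}$.

Both proofs are in Appendix B.4. For hyperplanes and the parameters of Section 3.3, Theorem 4 applies when $\phi\ge43^\circ$ and Theorem 5 when $\phi\ge72^\circ$.

Theorem 5 proves, for the full loss, the relation between gap and hyperplane angle predicted by Yi et al. However, the minimum $2\ell_k(b)$ does not depend on $\phi$. In this range the loss gives the hyperplanes no reason to move closer.

> **Convergence 4:** Collapse alone gives no gap. Collapse together with cones fixes the gap at the angle between the hyperplanes or its supplement.

## 4 Convergent Representations and Modality Alignment

A gap of this kind does not obstruct retrieval.

**Corollary 2.** A collapsed configuration with $r_x,r_y>0$ and $\dim\mathbb C\ge2$ has the following properties.

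- (A8) Almost surely, $x\cdot y>x\cdot y'$ and $x\cdot y>x'\cdot y$.
- (A9) If $\|\mu_x\|=\|\mu_y\|$, then $x\cdot x'=y\cdot y'$.
- (A10) Projecting onto $\mathbb C$ and renormalizing closes the gap and changes no ranking. Translating a modality by a vector in $\mathbb C^\perp$ and renormalizing also changes no ranking.

*Proof.* Both differences in (A8) equal $\frac12r_xr_y\|u-u'\|^2$. Also $x\cdot x'=\|\mu_x\|^2+r_x^2\,u\cdot u'$, which gives (A9). Projection returns $(u,u)$, and translation returns another configuration of the form (2) with the same $u$. In both cases the scores remain increasing affine functions of $u\cdot u'$. ∎

Properties (A8) and (A9) are the *perfect alignment* and *intra-modal isometry* of Yi et al. Their obstruction to perfect alignment uses marginals that fill the unit sphere of each hyperplane. The optimal marginals do not.

The minimizers also survive some mismatched pairs.

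**Corollary 3.** Suppose that each positive partner is replaced by an independent sample with probability $\varepsilon<1/12$. Then the minimizers identified in Theorems 2, 3 and 5 are unchanged.

*Proof.* The loss becomes $\mathcal L+2\varepsilon b-\varepsilon b\,\mathbb E\|\hat x-\hat y\|^2$. All three lower bounds come from Theorem S3, whose term $\frac b{12}\mathbb E\|\hat x-\hat y\|^2$ absorbs the last term. ∎

## 5 Conclusion

We computed the exact minimizers of the large-sample MCL loss under cone and subspace constraints. Nonzero means force collapse along the means. After that collapse, the angle between the cones only adds a constant to every logit, so the loss is indifferent to it. Collapse without cones leaves the modalities aligned.

## Appendix A: Further Discussion

### A.1 Related Work

**Optimal representations.** Wang and Isola (2020) identify the aligned uniform optimum for a shared encoder, where the two marginals agree. That case is closely related to the maximum diversity theorem of Leinster and Roff (2019). For two encoders, Lu and Steinerberger (2022) obtain the aligned simplex when $N\le h+1$. Cai et al. (2026) identify a term of the large-batch loss that rewards unequal marginals. Koromilas et al. (2026) accordingly distinguish the aligned uniform value from the free infimum. Theorem 1 shows that no configuration goes below the former.

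**Modality gap.** Zhang et al. (2023) observed that the gap is nearly a constant vector orthogonal to the variation within each modality. Zhang et al. (2024) explained this through collapse at initialization.

The closest work is Chowers et al. (2026), who argue that initial cones are responsible and that initial collapse is neither necessary nor sufficient. An expansion around tight clusters shows that the gradient approximately shrinks variance along $\mu_x-\mu_y$. They then show that an orthogonal gap persists if the softmax matrices stay doubly stochastic, and that orthogonal translations preserve nearest neighbors, as in (A10). Theorem 2 is global and exact. It needs neither tight clusters nor double stochasticity, and it gives collapse along the whole plane of the means.

Other work studies learned temperature (Yaras et al., 2024), the sigmoid loss (Bangachev et al., 2025), information imbalance (Schrodi et al., 2025), and approximation error at low temperature (Mager et al., 2026).

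**Techniques.** Theorem S1 uses the classical Gaussian linearization of an exponential kernel. Comparing a distribution with itself through a symmetric coupling was suggested by the Sinkhorn entropy of Feydy et al. (2019). The map $m$ in Appendix B.1 is a spherical variant of the parametrization of Minty (1962).

### A.2 Limitations

The cones are a hypothesis, as they are for Yi et al., and Theorem 1 shows that the unconstrained optimum has none. We describe minimizers and do not prove that training reaches them. The local minima of Corollary 1 are not strict, since the angle can change at no cost. We explain collapse along the two means, but not the further low-variance directions of trained models. Finite samples and general noisy data need not attain our lower bounds.

## Appendix B: Proofs

Given $k$ and $b$, we write $\Phi(s)=\Psi_k(b\sqrt s)$.

### B.1 Details of Theorem 1

#### Proof of Theorem 1

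For unit vectors $x,y$, set
$$
t=\sqrt{(x\cdot y)^2+3}-x\cdot y,\qquad m=\tfrac12(y+tx).
$$
Then $\|m\|=1$ and $t\ge1$, with $t=1$ exactly when $x=y$. For two pairs, substitute $y=2m-tx$ and use $(x-x')\cdot(tx-t'x')=\frac{t+t'}2\|x-x'\|^2$. This gives
$$
\|m-m'\|^2-(x-x')\cdot(y-y')=\|(m-m')-(x-x')\|^2+\tfrac{t+t'-2}{2}\|x-x'\|^2\ \ge0.\tag{7}
$$

Apply Theorem S1 below with $z=m$, $k=h$, $b=\beta$ and $T=\beta(x\cdot y'-m\cdot m')$. Jensen's inequality in its last term yields
$$
\mathbb E\log\mathbb E'e^{\beta x\cdot y'}\ge K+\Psi_h(\beta)+\beta\,\mathbb E[x\cdot y^\circ-m\cdot m^\circ].
$$
The sample and its copy are exchangeable, so
$$
\mathcal L_{\mathcal X\to\mathcal Y}\ge\ell_h(\beta)+K+\tfrac\beta2\,\mathbb E\big[\|m-m^\circ\|^2-(x-x^\circ)\cdot(y-y^\circ)\big]\ge\ell_h(\beta).
$$

If equality holds, then $K=0$, so $m$ is uniform. Also, (7) vanishes for almost every independent pair. Hence $x-x'=m-m'\ne0$ almost surely, which forces $t=1$ and $x=y=m$. Conversely, (A1) and (A2) give equality by (3). The same argument applies to $\mathcal L_{\mathcal Y\to\mathcal X}$. ∎

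#### Auxiliary Theorems Part 1

**Theorem S1.** Let $\xi=(x,y)\sim\pi$, let $z=z(\xi)\in\mathbb R^k$ be bounded and measurable, and let $b>0$. There exist a number $K\ge0$ and a random vector $\omega$, coupled with $\xi$, with the following properties. Let $\xi^\circ$ be a conditionally independent copy of $\xi$ given $\omega$, and let $\mathbb E^\circ$ denote expectation over $\xi^\circ$ given $(\xi,\omega)$.

1. For every bounded measurable $T$,
$$
\mathbb E\log\mathbb E'e^{bz\cdot z'+T(\xi,\xi')}\ge K+\mathbb E\Phi(\|z\|^2)-\Phi(1)+\mathbb E\log\mathbb E^\circ e^{T(\xi,\xi^\circ)+\Phi(\|z^\circ\|^2)}.\tag{8}
$$
2. The law of $(\xi,\xi^\circ)$ is symmetric and has the same null sets as $\pi\otimes\pi$.
3. If $\|z\|=1$ almost surely and $K=0$, then $z$ is uniform on $\mathbb S^{k-1}$.

*Proof.* Let $\gamma$ be the standard Gaussian measure on $\mathbb R^k$, and put $E_z(\omega)=\exp(\sqrt b\,z\cdot\omega-b\|z\|^2/2)$. Then $\int E_zE_{z'}\,d\gamma=e^{bz\cdot z'}$. Let $F$ be the average of $E_u$ over uniform $u\in\mathbb S^{k-1}$, so that
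$$
\int E_zF\,d\gamma=e^{\Phi(\|z\|^2)},\qquad\int F^2d\gamma=e^{\Phi(1)}.
$$
Define the probability measure $dQ=e^{-\Phi(1)}F^2d\gamma$ and the positive functions $g_z=e^{\Phi(1)-\Phi(\|z\|^2)}E_z/F$. They satisfy
$$
\int g_z\,dQ=1,\qquad e^{bz\cdot z'}=e^{\Phi(\|z\|^2)+\Phi(\|z'\|^2)-\Phi(1)}\int g_zg_{z'}\,dQ.
$$

Given $\xi$, draw $\omega$ from $g_z\,dQ$. Its marginal law is $H\,dQ$, where $H=\int g_z\,d\pi$. The conditional law of $\xi$ given $\omega$ is $(g_z/H)\,d\pi$. Therefore, for fixed $\xi$,
$$
\mathbb E'e^{bz\cdot z'+T(\xi,\xi')}=e^{\Phi(\|z\|^2)-\Phi(1)}\int H\cdot\mathbb E^\circ\big[e^{T(\xi,\xi^\circ)+\Phi(\|z^\circ\|^2)}\big]\,g_z\,dQ.
$$
Take logarithms, apply Jensen's inequality for $g_z\,dQ$, and average over $\xi$. This gives (8) with $K=\int H\log H\,dQ\ge0$. All terms are finite, because $|\log H|$ grows at most linearly and $\omega$ has Gaussian tails.

The density of $(\xi,\xi^\circ)$ relative to $\pi\otimes\pi$ is $\int g_zg_{z^\circ}H^{-1}dQ$, which is symmetric and positive. Finally, $K=0$ gives $H\equiv1$ by continuity. When $\|z\|=1$, this says that $z$ and $u$ have the same Laplace transform. ∎

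### B.2 Details of Theorem 2

Let $Z=(\hat x+\hat y)/2$ and $D=(\hat x-\hat y)/2$. Both have mean zero. The sum and difference of $M+Z$ and $G+D$ are $x/r_x$ and $y/r_y$, so the unit norm conditions read
$$
\|M+Z\|^2+\|G+D\|^2=R^2=1+\|M\|^2+\|G\|^2,\qquad (M+Z)\cdot(G+D)=M\cdot G.\tag{9}
$$
The second identity gives $G\cdot Z=-(M+Z)\cdot D$, and hence
$$
|G\cdot Z|\le R\|D\|.\tag{10}
$$
Directly from the definitions, we also have
$$
bR^2\ge\beta,\qquad b^2R^2\le\beta^2.\tag{11}
$$

#### Proof of Theorem 2

**Step 1: The lower bound.** Apply Theorem S3 below with
$$
\Gamma=P_{\mathbb W},\qquad \tilde M=M,\qquad\tilde R=R,\qquad \Lambda v=G\cdot v/R.
$$
Conditions (B1) and (B2) hold, with $\mathbb C_\Gamma=\mathbb W^\perp$. Condition (B3) follows from (5) and (11). Condition (B4) follows from (10) and
$$
\frac{b_*}k\|P_{\mathbb W}v\|^2\le\frac\lambda4\|P_{\mathbb W}v\|^2\le\frac14v^\top\Sigma v.
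$$
Since $2(\|P_{\mathbb W}Z\|^2+\|D\|^2)\ge\|P_{\mathbb W}\hat x\|^2+\|P_{\mathbb W}\hat y\|^2$, we obtain (6) and the necessity of (A3). Sufficiency was computed in Section 3.1.

**Step 2: The converse.** Let $v\in\mathbb W$ be a unit eigenvector for $\lambda$, and put $m_x=\mu_x\cdot v/r_x$ and $m_y=\mu_y\cdot v/r_y$. By (4), both $m_x^2+m_y^2$ and $(m_x-m_y)^2$ are at most $2\lambda R^2$.

Let $u$ be uniform on the unit sphere of $\mathbb W^\perp$, and let $\sigma$ be an independent uniform sign. For small $\delta$, define
$$
\hat x=\delta\sigma v+\rho_xu,\qquad \rho_x=(1-2\delta\sigma m_x-\delta^2)^{1/2},
$$
and define $\hat y$ in the same way, with the same $u$ and $\sigma$. The resulting $x,y$ are unit vectors with the prescribed means, and
$$
\mathcal L_{\mathcal X\to\mathcal Y}=-b+\tfrac b2\mathbb E(\rho_x-\rho_y)^2+\mathbb E\log\mathbb E'\exp\big(b\delta m_x\sigma'+b\delta^2\sigma\sigma'+\Phi(\rho_x^2\rho_y'^2)\big).
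$$
By Lemma 1, the concave function $\Phi$ lies below its tangent at $1$. Put $\psi=2\Phi'(1)/b$ and expand in $\delta$:
$$
\mathcal L_{\mathcal X\to\mathcal Y}\le\ell_k(b)+b\delta^2\Big[\tfrac12(m_x-m_y)^2+\tfrac b2(m_x-\psi m_y)^2-\psi\Big]+O(\delta^3).
$$
Lemma 1 and $k\ge10b$ give $0.99\,b/k\le\psi\le b/k<1$. The bracket is thus at most $\lambda R^2(1+2b)-0.99\,b/k<0$. The same holds for $\mathcal L_{\mathcal Y\to\mathcal X}$, so $\mathcal L<2\ell_k(b)$ for small $\delta\ne0$. Collapsed configurations with a smaller shared space have still larger loss, by Lemma 1. ∎

#### Auxiliary Theorems Part 2

**Theorem S2.** Suppose that bounded measurable vector functions $z,p,q$ of $\xi$, with $z\in\mathbb R^k$, and constants $b>0$ and $c$ satisfy
$$
\tfrac\beta2(x\cdot y'+x'\cdot y)=b\,(z\cdot z'+p\cdot p'-q\cdot q')+c\quad\text{for all }\xi,\xi'.\tag{12}
$$
Take $\omega$ and $K$ from Theorem S1, and let a bar denote conditional expectation given $\omega$. Put
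$$
s=\|z\|^2,\qquad U=b(\bar p\cdot p-\bar q\cdot q)+\Phi(s),\qquad J=\mathbb E\big[\log\overline{e^U}-\bar U\big]\ge0.
$$
Then
$$
\tfrac12\mathcal L-\ell_k(b)\ge K+J+b\,\mathbb E\big[1-s-\|p-\bar p\|^2+\|q-\bar q\|^2\big]+2\,\mathbb E[\Phi(s)-\Phi(1)].\tag{13}
$$

*Proof.* Apply Cauchy–Schwarz to the two partition functions, and use (12), including the case $\xi'=\xi$. This gives
$$
\tfrac12\mathcal L\ge-b\,\mathbb E\big[s+\|p\|^2-\|q\|^2\big]+\mathbb E\log\mathbb E'e^{b(z\cdot z'+p\cdot p'-q\cdot q')}.
$$
Use (8) with $T=b(p\cdot p'-q\cdot q')$. Given $\omega$, the last logarithm in (8) is a convex function of $(p,q)$. By conditional Jensen, its expectation is at least
$$
\mathbb E\log\overline{e^U}=J+b\,\mathbb E\big[\|\bar p\|^2-\|\bar q\|^2\big]+\mathbb E\Phi(s).
$$
Collecting terms and using $\ell_k(b)=\Phi(1)-b$ proves (13). ∎

**Theorem S3.** Consider a configuration whose means have norms in $(0,1)$. Suppose that a symmetric matrix $\Gamma$, a vector $\tilde M$, a number $\tilde R>0$ and a linear map $\Lambda$ satisfy the following.

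- (B1) $0\preceq\Gamma\preceq I$, and the range $\mathbb C_\Gamma$ of $I-\Gamma^2$ has dimension $k$.
- (B2) $M=\Gamma\tilde M$ and $\tilde R^2\ge1+\|\tilde M\|^2+\|G\|^2$.
- (B3) The ratio $\varrho=b/k$ satisfies $\varrho\le1/10$ and $\varrho^2\tilde R^2\le1/24$.
- (B4) $\|\Lambda Z\|\le\|D\|$ almost surely, and for all $v\in\mathbb R^h$,
$$
\frac{b_*}k\|\Gamma v\|^2\le\frac{(M\cdot v)^2}{4\tilde R^2}+\frac12\|\Lambda v\|^2.
$$

Then
$$
\mathcal L\ge2\ell_k(b)+\frac b{12}\mathbb E\|\hat x-\hat y\|^2+\frac{2b^2}{7k}\mathbb E\big[\|\Gamma Z\|^2+\|D\|^2\big].\tag{14}
$$
If $\mathcal L=2\ell_k(b)$, the configuration is collapsed with shared space $\mathbb C_\Gamma$.

*Proof.* **Step 1: Splitting the logits.** Put
$$
\zeta=\Gamma Z,\qquad z=(I-\Gamma^2)^{1/2}Z\in\mathbb C_\Gamma,\qquad p=\tilde M+\zeta,\qquad q=G+D.
$$
The left side of (12) equals $b[(M+Z)\cdot(M+Z')-q\cdot q']$. Since $\tilde M\cdot\zeta=M\cdot Z$, identity (12) holds with $c=b(\|M\|^2-\|\tilde M\|^2)$.

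Let $w=(p,q)$, so that $\mathbb Ew=(\tilde M,G)$. By (9),
$$
s+\|w\|^2=1+\|\mathbb Ew\|^2\le\tilde R^2.
$$
Define nonnegative numbers $d,\chi,V$ by
$$
d^2=\mathbb E\|D\|^2,\qquad \chi^2=\mathbb E\|\bar\zeta\|^2+\mathbb E\|q-\bar q\|^2,\qquad V^2=\mathbb E\|w-\mathbb Ew\|^2=\mathbb E\|\zeta\|^2+d^2.
$$
From $s-1=\|\mathbb Ew\|^2-\|w\|^2$ we get
$$
\mathbb E(1-s)=V^2,\qquad \mathbb E(s-1)^2\le4\tilde R^2V^2.\tag{15}
$$
The expectation multiplying $b$ in (13) is therefore $d^2+\chi^2$. Taylor's formula, Lemma 1, (15) and (B3) give
$$
2\,\mathbb E[\Phi(s)-\Phi(1)]\ge-b\varrho V^2-2b\varrho^3\tilde R^2V^2\ge-\tfrac{13}{12}\,b\varrho V^2.\tag{16}
$$

**Step 2: The cost of fluctuating along the mean.** Set
$$
\eta=b/b_*=\min\{1,\beta/10\},\qquad n=\tilde M\cdot(p-\bar p)=M\cdot(Z-\bar Z),\qquad \nu=(\eta\,\mathbb En^2)^{1/2}/\tilde R.
$$
The variable $f=\eta n/(2\tilde R^2)$ has $|f|\le1$ and $\bar f=0$, so $1+f$ is a conditional probability density. The Gibbs variational inequality and the bound $(1+f)\log(1+f)\le f+f^2$ give
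$$
J\ge\mathbb E[fU]-\mathbb Ef^2.
$$
Up to a function of $\omega$, which is orthogonal to $f$,
$$
U/b=n+\big[\bar\zeta\cdot p-\bar q\cdot(q-\bar q)\big]+\big[\Phi(s)-\Phi(1)\big]/b.
$$
Given $\omega$, the first bracket has $L^2$ norm at most
$$
\|\bar\zeta\|\Big(\overline{\|p\|^2}\Big)^{1/2}+\Big(\overline{\|q\|^2}\Big)^{1/2}\Big(\overline{\|q-\bar q\|^2}\Big)^{1/2}\le\tilde R\Big(\|\bar\zeta\|^2+\overline{\|q-\bar q\|^2}\Big)^{1/2}.
$$
Its unconditional $L^2$ norm is thus at most $\tilde R\chi$. The last term of $U/b$ has $L^2$ norm at most $\varrho\tilde RV$, by Lemma 1 and (15).

Since $\|\tilde M\|\ge\|M\|$, we have $\tilde R\ge R$. Then (11) gives $\mathbb Ef^2=\eta\nu^2/(4\tilde R^2)\le b\nu^2/40$. Cauchy–Schwarz and $\eta\le1$ now yield
$$
J/b\ge\tfrac{19}{40}\nu^2-\tfrac12\nu\chi-\tfrac12\nu\varrho V.\tag{17}
$$

**Step 3: Comparing gain and cost.** Apply (B4) to $v=Z-\bar Z$, multiply by $\eta$, and take expectations. Because $\mathbb E\|\Lambda(Z-\bar Z)\|^2\le\mathbb E\|\Lambda Z\|^2\le d^2$, we obtain $\varrho\,\mathbb E\|\zeta-\bar\zeta\|^2\le\nu^2/4+d^2/2$. With $\varrho\le1/10$, this gives
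$$
\varrho V^2\le\tfrac35d^2+\tfrac1{10}\chi^2+\tfrac14\nu^2.\tag{18}
$$
We also have $\frac12\nu\chi\le\frac1{12}\nu^2+\frac34\chi^2$ and $\frac12\nu\varrho V\le\frac1{20}\nu^2+\frac18\varrho V^2$. Substitute these, (16) and (17) into (13):
$$
\begin{aligned}
\frac{\frac12\mathcal L-\ell_k(b)-K}{b}
&\ge d^2+\tfrac14\chi^2+\tfrac{41}{120}\nu^2-\tfrac{29}{24}\varrho V^2\\
&\ge\tfrac{11}{40}d^2+\tfrac{31}{240}\chi^2+\tfrac{19}{480}\nu^2\\
&\ge\tfrac16d^2+\tfrac17\varrho V^2.
\end{aligned}
$$
The last two inequalities both use (18). Since $\hat x-\hat y=2D$, this proves (14).

**Step 4: Equality.** If $\mathcal L=2\ell_k(b)$, then $K=V=0$. Hence $D=0$, $\Gamma Z=0$, $z=Z$ and $s=1$ almost surely. By Theorem S1, $Z$ is uniform on the unit sphere of $\mathbb C_\Gamma$. Moreover, $M\cdot Z=\tilde M\cdot\Gamma Z=0$, and $G\cdot Z=0$ by (10). Both means are therefore orthogonal to $\mathbb C_\Gamma$, and (2) holds with $u=Z$. ∎

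#### Technical Lemmas Part 1

**Lemma 1.** For $s\ge0$,
$$
0\le\Phi'(s)\le\Phi'(0)=\frac{b^2}{2k},\qquad-\frac{b^4}{2k^3}\le\Phi''(s)\le0.
$$
For $t>0$, the value $\Psi_k(t)$ is strictly decreasing in $k$, and $\Psi_k(t)-\Psi_{k+2}(t)\le t^2/(k(k+2))$.

*Proof.* Let $(\cdot)_n$ denote the rising factorial, and let $j_n$ be the positive zeros of the Bessel function $J_{k/2-1}$. The moments of $u_1$ and the product formula for Bessel functions (Watson, 1944, §15.41) give
$$
\Omega_k(t):=e^{\Psi_k(t)}=\sum_{n\ge0}\frac{(t^2/4)^n}{n!\,(k/2)_n}=\prod_{n\ge1}\Big(1+\frac{t^2}{j_n^2}\Big).
$$
Comparing coefficients gives $\sum j_n^{-2}=1/(2k)$ and $\sum j_n^{-4}=1/(2k^2(k+2))$. The derivative bounds follow from $\Phi(s)=\sum\log(1+b^2s/j_n^2)$.

The series is strictly decreasing in $k$. Termwise subtraction gives $\Omega_k-\Omega_{k+2}=t^2\Omega_{k+4}/(k(k+2))$. Divide by $\Omega_{k+2}\ge\Omega_{k+4}$ and take logarithms to get the last bound. ∎

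### B.3 Details of Theorem 3

Let $\lambda_1\ge\lambda_2\ge0$ be the two largest eigenvalues of $\Sigma$, with orthonormal eigenvectors $v_1,v_2$. All other eigenvalues vanish. By (9), $a^2\le1-R^{-2}\le\operatorname{tr}\Sigma<2$. Hence $\lambda_1\ge a^2/2$ and $\lambda_2<1$. Take
$$
\Gamma=v_1v_1^\top+\sqrt{\lambda_2}\,v_2v_2^\top,\qquad\tilde M=(M\cdot v_1)v_1+\lambda_2^{-1/2}(M\cdot v_2)v_2,
$$
omitting the second terms if $\lambda_2=0$. Set $\tilde R^2=2R^2$ and $\Lambda v=G\cdot v/R$.

Condition (B1) holds with $\mathbb C_\Gamma=v_1^\perp$ and $k=h-1$. Condition (B2) follows from $(M\cdot v_2)^2\le\lambda_2R^2$. Condition (B3) holds because $\varrho\le1/16$ and, by (11), $\varrho^2\tilde R^2\le2/49$. For (B4), use (10) and
$$
\frac{b_*}k\|\Gamma v\|^2\le\frac{a^2}{16}\cdot\frac2{a^2}\,v^\top\Sigma v\le\frac{(M\cdot v)^2}{4\tilde R^2}+\frac12\|\Lambda v\|^2.
$$

Theorem S3 gives $\mathcal L\ge2\ell_{h-1}(b)$. At equality the configuration is collapsed and both means are orthogonal to $v_1^\perp$, which gives (A4) and (A5). Conversely, these configurations attain the bound. ∎

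### B.4 Details of Theorems 4 and 5

Write $v_\perp=v-P_{\mathbb C}v$.

#### Proof of Theorem 4

Apply Theorem S2 with $b=\beta$, $c=0$ and
$$
z=\tfrac12P_{\mathbb C}(x+y),\qquad p=\tfrac12(x+y)_\perp,\qquad q=\tfrac12(x-y).
$$
Here $1-s=\|p\|^2+\|q\|^2$, so the expectation multiplying $b$ in (13) is at least $\mathbb E\|q\|^2$. Lemma 2 gives $1-s\le\|q\|^2/\sin^2(\phi/2)$. By Lemma 1,
$$
\tfrac12\mathcal L-\ell_k(\beta)\ge K+\beta\Big(1-\frac{\beta}{k\sin^2(\phi/2)}\Big)\mathbb E\|q\|^2.
$$
This proves the bound. Equality forces $q=p=0$ and $K=0$, which gives (A6). The converse follows from (3).

For the second claim, repeat the argument with $z=(x+y)/2\in\mathbb R^h$ and $p=0$. Every configuration then satisfies
$$
\tfrac12\mathcal L\ge\ell_h(\beta)+\tfrac\beta4(1-\beta/h)\,\mathbb E\|x-y\|^2.
$$
For hyperplanes, the configuration (A6) is feasible and has loss $2\ell_{h-2}(\beta)$. A minimizer does at least as well, and Lemma 1 gives $\ell_{h-2}(\beta)-\ell_h(\beta)\le\beta^2/(h(h-2))$. Rearranging proves the claim. ∎

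#### Proof of Theorem 5

Write $P_{\mathbb C}M=\alpha v_0$, with $v_0\in\mathbb C$ a unit vector and $0\le\alpha<R$. Take
$$
\Gamma=I-P_{\mathbb C}+\frac\alpha R\,v_0v_0^\top,\qquad\tilde M=M_\perp+Rv_0,\qquad\tilde R^2=2R^2,\qquad\Lambda v=\tan(\phi/2)\,v_\perp.
$$
Conditions (B1) and (B2) hold, with $\mathbb C_\Gamma=\mathbb C$. Condition (B3) holds because $\varrho\le1/12$ and $\varrho^2\tilde R^2\le2/49$.

Since $\hat x\in\mathbb A$ and $\hat y\in\mathbb B$, Lemma 2 gives $\|\Lambda Z\|\le\|D\|$. Using $(s-t)^2\le\frac32s^2+3t^2$, we also have
$$
\|\Gamma v\|^2=\|v_\perp\|^2+\frac{(M\cdot v-M_\perp\cdot v_\perp)^2}{R^2}\le4\|v_\perp\|^2+\frac{3(M\cdot v)^2}{\tilde R^2}.
$$
The assumptions $b_*/k\le1/12$ and $b_*/k\le\tan^2(\phi/2)/8$ now give (B4).

Theorem S3 proves the bound and the necessity of (A7). The bound is attained by (2) for any $\mu_x\in\mathbb A\cap\mathbb C^\perp$ and $\mu_y\in\mathbb B\cap\mathbb C^\perp$ of the required norms. The angle between such means lies in $[\phi,\pi-\phi]$. For hyperplanes these two spaces are lines, so the angle is $\phi$ or $\pi-\phi$. ∎

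#### Technical Lemmas Part 2

**Lemma 2.** If $v\in\mathbb A$ and $w\in\mathbb B$, then $\|(v+w)_\perp\|\le\cot(\phi/2)\,\|v-w\|$.

*Proof.* Let $S=\|v_\perp\|^2+\|w_\perp\|^2$. The definition of $\phi$ gives $2v_\perp\cdot w_\perp\le S\cos\phi$. Hence $\|(v+w)_\perp\|^2\le(1+\cos\phi)S$ and $\|v-w\|^2\ge(1-\cos\phi)S$. ∎
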